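# CONVEX OPTIMIZATION UNDER MOST LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma(X)$ be the space of proper lower semicontinuous convex functions on a real Banach space $X$, with the epi-distance topology. Beer and Lucchetti proved that most $f\in\Gamma(X)$ are well-posed. We ask when most $f$ have the stronger property that $f-y$ is well-posed for most $y\in X^*$. If the density character $\kappa$ of $X$ has uncountable cofinality, we show that this happens exactly when $X$ contains $\kappa$ points, none in the closed convex hull of the others. A uniform version of this condition is sufficient for every $\kappa$, and it holds in $\ell_\infty$, $L_\infty[0,1]$ and $\ell_\infty/c_0$. If $\kappa$ is regular and uncountable and the condition fails, then for most $f$ the good perturbations are nowhere dense. We also obtain results for convex sets and equivalent norms, and show that on every Banach space most convex functions are Fréchet differentiable at most points.

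*Key words and phrases.* Well-posed minimization, epi-distance topology, linear perturbation, strongly exposing functional, convexly independent set.

## 1. Introduction

A minimization problem is *well-posed* if it has a unique solution and every minimizing sequence converges to it. Baire category offers two ways of saying that convex problems are usually well-posed. One may vary the objective function. Beer and Lucchetti [4, Theorem 4.5] proved that, on any Banach space $X$, most members of $\Gamma(X)$ are well-posed with respect to the epi-distance topology $\tau_{aw}$; see [13, 21] for later developments, including porosity. Alternatively, one may fix the function and subtract a continuous linear functional, as in Stegall's variational principle [23], which requires the Radon–Nikodým property.

The two points of view meet in the set
$$W(f)=\{y\in X^*: f-y\text{ is well-posed}\}.$$
The theorem of [4] says that, for most $f$, this $G_\delta$ set contains the origin. Is it dense for most $f$?

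When $X^*$ is separable, the Kuratowski–Ulam theorem gives an affirmative answer. Beyond that case, the available arguments depend on geometry. Stegall's principle handles spaces with the Radon–Nikodým property. If $X$ has an equivalent locally uniformly rotund (LUR) norm, one can combine the method of Fabian, Zajíček and Zizler [8] with the Bishop–Phelps theorem; compare [6, 15]. For convex sets, the question was studied under Mazur's intersection property by Georgiev [9], Kenderov and Giles [16], and Georgiev, Granero, Jiménez Sevilla and Moreno [10]. No renorming of $\ell_\infty$ satisfies any of these hypotheses. Schachermayer [22] and Godun and Troyanski [11] used large biorthogonal systems to construct particular norms with many strongly exposing functionals. In the opposite direction, Jiménez Sevilla and Moreno [14] showed that a lack of uncountable convexly independent sets is an obstruction to renormings of this kind.

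We show that the answer is governed by the size of convexly independent sets, with no assumption of rotundity or smoothness and no restriction on the size of $X^*$. Call $X$ *ample* if it is separable, or if for some $r>0$ it contains a bounded set of cardinality $\operatorname{dens}X$ in which each point has distance at least $r$ from the convex hull of the others. Our main results are the following.

(i) If $X$ is ample, then $W(f)$ is a dense $G_\delta$ set for most $f$ (Theorem 4.1).

(ii) If $\operatorname{dens}X$ has uncountable cofinality, ampleness is necessary, even for the existence of one real-valued $f\in\Gamma(X)$ with $W(f)$ dense (Theorem 4.4).

(iii) If $\operatorname{dens}X$ is regular and uncountable and $X$ is not ample, then $W(f)$ is nowhere dense for most $f$ (Theorem 4.5).

We prove (i) in a relative form that applies to an ample subspace of an arbitrary Banach space. Under the generalized continuum hypothesis, (i) and (iii) together cover all Banach spaces. Without that hypothesis, we leave open the necessity of ampleness at uncountable densities of countable cofinality, and the validity of (iii) at singular densities.

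The last section treats convex sets and equivalent norms. It also considers the question with the roles of $X$ and $X^*$ exchanged, where no obstruction occurs: on every Banach space, most convex functions, and most continuous sublinear functions, are Fréchet differentiable on a dense $G_\delta$ set. The corresponding result of [10] assumes the weak\* Mazur intersection property.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with origin $\theta$. The closed unit balls of $X$ and $X^*$ are $U$ and $U^*$, and $X\times\mathbb R$ has the maximum norm. As in [4], we write $v(f)=\inf f$ and $\operatorname{lev}(f;a)=\{x:f(x)\le a\}$. The conjugate of $f$ is $f^*$, and the indicator function of a set $A$ is $I(\cdot,A)$. Cardinals are identified with initial ordinals.

Let $\mathscr C(X)$ be the family of nonempty closed convex subsets of $X$. For $\rho>0$ put
$$\operatorname{haus}_\rho(A,B)=\inf\{\varepsilon>0: A\cap\rho U\subset B+\varepsilon U,\ \ B\cap\rho U\subset A+\varepsilon U\}.$$
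A sequence $\langle A_n\rangle$ converges to $A$ in $\tau_{aw}$ when $\operatorname{haus}_\rho(A_n,A)\to0$ for every $\rho$. Applied to epigraphs, this defines $\tau_{aw}$ on $\Gamma(X)$. Both spaces are completely metrizable [4, §2 and Lemma 3.5].

The word *most* refers to a residual set. By the Banach category theorem, a set is residual if every nonempty open set contains a nonempty open set in which it is residual.

For $f\in\Gamma(X)$ and a positive integer $k$, let
$$W_k(f)=\{y\in X^*:\operatorname{diam}\operatorname{lev}(f-y;a)<1/k\text{ for some }a>v(f-y)\}.$$
These sets decrease with $k$ and lie in $\operatorname{dom}f^*$. The Furi–Vignoli criterion [4, §4] gives $W(f)=\bigcap_kW_k(f)$. The proof of [4, Theorem 4.5] shows that the functions having a sublevel set of diameter less than $1/k$ above their infimum form an open subset of $\Gamma(X)$. Since $y\mapsto f-y$ is $\tau_{aw}$-continuous, each $W_k(f)$ is open.

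We use two classical facts.

**Cancellation** (see [4, §3]). *If $B$ is closed and convex and $x+2\gamma U\subset B+\gamma U$, then $x+\gamma U\subset B$.*

**Brøndsted–Rockafellar theorem** [5]. *Let $h\in\Gamma(X)$, $s>0$ and $h(p)\le v(h)+s^2$. There are $x\in p+sU$ and $z\in sU^*$ such that $x$ minimizes $h-z$.*

For $r>0$, a set $D$ is *$r$-independent* if $d(p,\operatorname{conv}(D\setminus\{p\}))\ge r$ for every $p\in D$. Equivalently, there are $y_p\in U^*$ with
$$\langle p-q,y_p\rangle\ge r\qquad(p,q\in D,\ p\ne q).\tag{1}$$
Singletons are $r$-independent for every $r$. A set is *uniformly independent* if it is $r$-independent for some $r>0$. It is *uniformly $\sigma$-independent* if it is a countable union of $r$-independent sets with one common $r>0$.

Finally, $\Lambda(X)$ denotes the set of real-valued convex functions that are bounded on bounded sets. Such functions are Lipschitz on bounded sets. We put
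$$\|f\|_\rho=\sup_{\rho U}|f|,\qquad \Delta_f(x,x')=\frac{f(x)+f(x')}2-f\Big(\frac{x+x'}2\Big).$$

## 3. Some tool theorems for independent sets

Our first lemma allows us to work in $\Lambda(X)$. Its ingredients are standard (see [3, Chapter 7]).

**Lemma 3.1.** *The set $\Lambda(X)$ is a dense $G_\delta$ in $\langle\Gamma(X),\tau_{aw}\rangle$. On it, $\tau_{aw}$ is the topology of uniform convergence on bounded sets.*

*Proof.* For $f,h\in\Lambda(X)$ we have $\operatorname{haus}_\rho(\operatorname{epi}f,\operatorname{epi}h)\le\|f-h\|_\rho$.

Conversely, let $f_n\in\Gamma(X)$ converge in $\tau_{aw}$ to $f\in\Lambda(X)$. Fix $R>0$ and $\delta\in(0,1)$. Let $L$ be a Lipschitz constant of $f$ on $(R+2)U$, and put $c=2(L+1)\delta$. For $x\in RU$, the ball of radius $2\delta$ about $(x,f(x)+c)$ lies in $\operatorname{epi}f$, while $(x,f(x)-c)$ has distance at least $2\delta$ from $\operatorname{epi}f$. All these points lie in one bounded set. Hence, for large $n$ and all $x\in RU$, we have $(x,f(x)-c)\notin\operatorname{epi}f_n$ and, by cancellation, $(x,f(x)+c)\in\operatorname{epi}f_n$. Thus $f_n\to f$ uniformly on $RU$.

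It follows that the topologies agree. It also follows that $\Lambda(X)$ lies in the interior of the set of functions bounded on $RU$. Intersecting these interiors over integers $R$ shows that $\Lambda(X)$ is a $G_\delta$.

For density, let $f\in\Gamma(X)$ and choose $b>0$ with $f\ge-b-b\|\cdot\|$. For $n>b$, the function $f_n(x)=\inf_{x'}(f(x')+n\|x-x'\|)$ is a Lipschitz convex minorant of $f$. If $(x,t)\in\operatorname{epi}f_n$ has norm at most $\rho$, choose $x'$ with $f(x')+n\|x-x'\|\le t+1/n$. Then $(x',t+1/n)\in\operatorname{epi}f$ and $(n-b)\|x-x'\|\le(b+1)(\rho+1)$. So $f_n\to f$ in $\tau_{aw}$. □

**Lemma 3.2.** *Let $\mathscr V\subset\Lambda(X)$ be nonempty and open, and let $k>0$. There are $f_0\in\Lambda(X)$, $\rho\ge1$ and $\varepsilon\in(0,1)$ such that every $f\in\Lambda(X)$ with $\|f-f_0\|_\rho\le\varepsilon$ belongs to $\mathscr V$ and satisfies*
$$(f-y)(x)\ge f(\theta)+1\qquad(\|x\|\ge\rho,\ \|y\|\le k).\tag{2}$$

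*Proof.* Adding a small multiple of $\|\cdot\|^2$ to a member of $\mathscr V$, we obtain $f_0\in\mathscr V$ with $f_0(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Take $\rho$ so large and $\varepsilon$ so small that the indicated functions lie in $\mathscr V$, and that $f_0(x)\ge f_0(\theta)+k\rho+3$ when $\|x\|=\rho$. Then (2) holds for $\|x\|=\rho$, and by convexity for $\|x\|\ge\rho$. □

The next lemma is the device of [8], stated for an arbitrary convex function in place of a rotund norm.

**Lemma 3.3.** *For each $g\in\Lambda(X)$ there is a residual set $\mathscr G(g)\subset\Lambda(X)$ with the following property. If $f\in\mathscr G(g)$, $\langle x_n\rangle$ is bounded and $\Delta_f(x,x_n)\to0$, then $\Delta_g(x,x_n)\to0$.*

*Proof.* For each positive integer $m$, consider the set of $f$ such that
$$\inf\{\Delta_f(x,x'):x,x'\in mU,\ \Delta_g(x,x')\ge1/m\}>0.$$
It is open. It is dense because it contains $h+tg$ for all $h\in\Lambda(X)$ and $t>0$. Let $\mathscr G(g)$ be the intersection of these sets. □

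We have no LUR norm to use for $g$. The following substitute works on a neighborhood of fixed radius of a uniformly $\sigma$-independent set. Passing from a countable decomposition by slices to a convex function is a familiar idea in renorming theory [17].

**Lemma 3.4.** *Let $D\subset X$ be nonempty, bounded and uniformly $\sigma$-independent, and let $k$ be a positive integer. There are $g\in\Lambda(X)$ and $s\in(0,1/k)$ with the following property. Suppose that $h\in\Gamma(X)$ has a minimizer $x\in D+sU$, and that $\Delta_g(x,x_j)\to0$ for every bounded minimizing sequence $\langle x_j\rangle$ of $h$. Then $\operatorname{diam}\operatorname{lev}(h;a)<1/k$ for some $a>v(h)$.*

*Proof.* Partition $D$ into countably many nonempty $r$-independent sets $D_n$, and choose functionals $y_p$ satisfying (1) in each $D_n$. Take $b\ge1$ with $D\subset bU$. Put $c=r/(18b^2)$, $s=\min\{r/16,1/(9k)\}$, and
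$$g_n(u)=\sup_{p\in D_n}\big(\langle u-p,y_p\rangle+c\|u-p\|^2\big),\qquad g=\sum_n2^{-n}g_n.$$
The $g_n$ are convex and uniformly bounded on bounded sets, so $g\in\Lambda(X)$.

Let $p\in D_n$ and $\|u-p\|\le4s$. The term indexed by $p$ is at least $-4s$. Every other term is at most $4s-r+9cb^2=4s-r/2\le-4s$. Therefore
$$g_n(u)=\langle u-p,y_p\rangle+c\|u-p\|^2\qquad(u\in p+4sU).\tag{3}$$

Now let $x\in p+sU$ with $p\in D_n$, and suppose the conclusion fails. Then $h$ has a minimizing sequence with $\|x_j-x\|\ge1/(3k)\ge3s$. Moving $x_j$ toward $x$, we may assume that $\|x_j-x\|=3s$. Thus $2s\le\|x_j-p\|\le4s$, and (3) gives
$$\Delta_g(x,x_j)\ge2^{-n}\Delta_{g_n}(x,x_j)\ge2^{-n}\frac c4\big(\|x_j-p\|-\|x-p\|\big)^2\ge2^{-n}\frac{cs^2}4.$$
This contradicts the hypothesis. □

We come to the main construction. Displacing points along the vectors of a biorthogonal system is an idea from [22, 11]. Here the displacements must be arbitrarily small, and the set to be approximated is arbitrary. We achieve this by displacing points and their supporting functionals together.

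**Theorem 3.5.** *Let $\kappa=\operatorname{dens}X$, and assume one of the following:*

(a) *$X$ is ample;*

(b) *$\kappa$ is regular and uncountable, and $X$ contains a strictly decreasing family $\langle K_i:i<\kappa\rangle$ of closed convex sets.*

*Then for every nonempty bounded $C\subset X$ and every $\varepsilon>0$ there is a uniformly $\sigma$-independent set $P$ with*
$$P\subset C+\varepsilon U,\qquad C\subset\operatorname{conv}P+\varepsilon U.$$

*Proof.* If $X$ is separable, take a countable dense subset of $C$. So let $\kappa$ be uncountable. After scaling, assume $C\subset U$.

*Step 1: vectors and ideals.* We find $\delta\in(0,1]$, pairs $(u_i,u_i^*)\in U\times U^*$ for $i<\kappa$, and an increasing family $\langle\mathcal I_\alpha:\alpha<\kappa\rangle$ of ideals of subsets of $\kappa$, with these properties:

- $\kappa\notin\mathcal I_\alpha$;
- $\mathcal I_\alpha$ is closed under unions of at most $|\alpha|+\aleph_0$ members;
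- for every $i$, the set $N_i=\{j:\langle u_i-u_j,u_i^*\rangle<\delta\}$ belongs to $\mathcal I_0$.

In case (a), enumerate a $\delta$-independent subset of $U$ of cardinality $\kappa$ and use (1), so that $N_i=\{i\}$. Let $\mathcal I_\alpha$ consist of the sets $B$ such that $|B\cap\mu|<\mu$ for every regular cardinal $\mu$ with $|\alpha|+\aleph_0<\mu\le\kappa$. The successor of $|\alpha|+\aleph_0$ is such a cardinal, so $\kappa\notin\mathcal I_\alpha$. Closure under unions follows from the regularity of each $\mu$.

In case (b), choose $u_i\in K_i\setminus K_{i+1}$ and strictly separate it from $K_{i+1}$ by some $u_i^*\in U^*$. On some set of $\kappa$ indices, the norms $\|u_i\|$ are bounded and the separation gaps are bounded away from zero. Enumerate these indices increasingly and rescale. Then $N_i\subset\{j:j\le i\}$ for a suitable $\delta$. Let every $\mathcal I_\alpha$ be the ideal of sets of cardinality less than $\kappa$.

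*Step 2: displacing a functional.* Fix $\eta\in(0,1)$ with $11\eta\le\varepsilon$, and put $r=\eta^2\delta/8$. For $z\in X^*$ and $i<\kappa$, let
$$B(z,i)=\{j:\langle u_i-u_j,z\rangle<\eta\delta/2\}.$$
We claim that, given $\alpha<\kappa$, $F\in\mathcal I_\alpha$ and $y\in U^*$, there are $i\notin F$ and $z\in y+\eta U^*$ with $B(z,i)\in\mathcal I_\alpha$.

Write $H(t)=\{j:\langle u_j,y\rangle>t\}$. The number $\ell=\inf\{t:H(t)\in\mathcal I_\alpha\}$ lies in $[-1,1]$. Since $H(\ell-\eta\delta/4)\notin\mathcal I_\alpha$, this set contains an index $i\notin F$. Put $z=y+\eta u_i^*$. If $j\notin H(\ell+\eta\delta/4)\cup N_i$, then
$$\langle u_i-u_j,z\rangle\ge-\eta\delta/2+\eta\delta=\eta\delta/2.$$
Hence $B(z,i)\subset H(\ell+\eta\delta/4)\cup N_i\in\mathcal I_\alpha$, as claimed.

*Step 3: the recursion.* Let $\{c_\alpha:\alpha<\kappa\}$ be dense in $C$, with repetitions allowed. We construct finite, possibly empty, sets $T_\alpha\subset C\times2U^*\times\kappa$.

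At stage $\alpha$, let $A_\alpha$ be the set of first coordinates of all triples chosen earlier. Let $F_\alpha$ be the union of the sets $B(z,i)$ over all triples $(x,z,i)$ chosen earlier. Call a triple $(x,z,i)\in C\times2U^*\times\kappa$ *admissible at stage $\alpha$* if

(A1) $\langle x,z\rangle\ge\sup_Cz-2r$;

(A2) $\langle x-x',z\rangle\ge5\eta$ for every $x'\in A_\alpha$;

(A3) $i\notin F_\alpha$ and $B(z,i)\in\mathcal I_\alpha$.

Only admissible triples will be chosen, so $F_\alpha\in\mathcal I_\alpha$ by Step 1. Let $S_\alpha\subset C$ consist of $A_\alpha$ and the first coordinates of all triples admissible at stage $\alpha$.

Given $y\in U^*$, take $i$ and $z$ from Step 2 with $F=F_\alpha$, and choose $x\in C$ satisfying (A1). If (A2) holds, then $x\in S_\alpha$. Otherwise some $x'\in A_\alpha$ satisfies $\langle x',z\rangle>\sup_Cz-2r-5\eta$. Since $2r\le\eta$, in both cases some $x''\in S_\alpha$ satisfies $\langle c_\alpha-x'',z\rangle\le6\eta$. Consequently $\langle c_\alpha-x'',y\rangle\le8\eta$.

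As $y\in U^*$ was arbitrary, separation gives $d(c_\alpha,\operatorname{conv}S_\alpha)\le8\eta$. A convex combination involves only finitely many points. We may therefore choose a finite set $T_\alpha$ of admissible triples such that
$$d(c_\alpha,\operatorname{conv}A_{\alpha+1})<9\eta.\tag{4}$$

*Step 4: displacing the points.* Put
$$P=\Big\{x+\eta u_i:(x,z,i)\in\bigcup_{\alpha<\kappa}T_\alpha\Big\}.$$
Then $P\subset C+\eta U$, and (4) gives $C\subset\operatorname{conv}P+11\eta U$.

Let $p$ and $p'$ come from $(x,z,i)\in T_\alpha$ and $(x',z',i')\in T_\beta$. If $\beta<\alpha$, then (A2) yields
$$\langle p-p',z\rangle\ge5\eta-4\eta\ge2r.$$
If $\beta>\alpha$, then $i'\notin B(z,i)$ by (A3), and (A1) yields
$$\langle p-p',z\rangle\ge-2r+\eta^2\delta/2=2r.$$
Order each $T_\alpha$, and let $P_n$ consist of the points coming from the $n$th triples of those $T_\alpha$ that have one. Since $\|z\|\le2$, each $P_n$ is $r$-independent, and $P=\bigcup_nP_n$. □

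## 4. Well-posedness of perturbed convex functions

Theorem 3.5 lets us approximate a function by one whose perturbations, of norm up to a given bound, all have approximate minimizers in one uniformly $\sigma$-independent set. The Brøndsted–Rockafellar theorem then supplies exact minimizers in the neighborhood where Lemma 3.4 applies.

**Theorem 4.1.** *Let $X$ be any Banach space and $E$ an ample closed subspace. For most $f\in\langle\Gamma(X),\tau_{aw}\rangle$, the set $W(f|_E)$ is a dense $G_\delta$ in $E^*$, and each of its members extends to a member of $W(f)$.*

*In particular, if $X$ is ample, then for most $f\in\Gamma(X)$ the function $f-y$ is well-posed for all $y$ in a dense $G_\delta$ subset of $X^*$.*

*Proof.* By Lemma 3.1 we may work in $\Lambda(X)$. Let $\mathscr A_k$ be the set of $f$ such that every $w\in E^*$ with $\|w\|\le k$ lies within $1/k$ of $W_k(f|_E)$. We first show that $\mathscr A_k$ is residual.

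Let $\mathscr V\subset\Lambda(X)$ be nonempty and open, and take $f_0,\rho,\varepsilon$ from Lemma 3.2. Let $L\ge k$ be a Lipschitz constant of $f_0$ on $(\rho+1)U$. In the ample space $E\times\mathbb R$, apply Theorem 3.5, with tolerance $\varepsilon/(4(L+1))$, to
$$C=\{(x,f_0(x)):x\in E\cap\rho U\}.$$
We obtain a bounded set $P$ that is a countable union of $r$-independent sets. Subdivide these sets so that, in each piece, the last coordinate varies by at most $r/2$. The projection of each piece to $E$ is then $r$-independent. So the projection $D$ of $P$ is bounded and uniformly $\sigma$-independent.

For $w\in E^*$ and $x\in E$, define
$$\varphi(w)=\sup_{(p,a)\in P}\big(\langle p,w\rangle-a\big),\qquad h(x)=\sup_{\|w\|\le L}\big(\langle x,w\rangle-\varphi(w)\big).$$
For $\|w\|\le L$, replacing $P$ by $C$ changes $\varphi(w)$ by at most $\varepsilon/4$. With $C$ in place of $P$, the second formula returns $f_0(x)$ for $x\in E\cap\rho U$, because $f_0|_E$ has a subgradient of norm at most $L$ there. Thus $|h-f_0|\le\varepsilon/4$ on $E\cap\rho U$. Moreover, $h(p)\le a$ for $(p,a)\in P$, and $h-w\ge-\varphi(w)$ for $\|w\|\le L$. Hence
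$$\inf_D(h-w)=v(h-w)=-\varphi(w)\qquad(\|w\|\le L).\tag{5}$$

For $\|w\|\le L$, the affine function $w-\varphi(w)$ is majorized on $E$ by $f_0+\varepsilon/4+I(\cdot,\rho U)$, which is continuous at $\theta$. By the Hahn–Banach theorem, it has a continuous affine extension $\ell_w$ to $X$ with the same majorant. The values $\ell_w(\theta)$ are bounded, so the $\ell_w$ have a common Lipschitz constant. Therefore
$$f_1=\max\Big\{f_0-\varepsilon/4,\ \sup_{\|w\|\le L}\ell_w\Big\}$$
belongs to $\Lambda(X)$, agrees with $h$ on $E\cap\rho U$, and satisfies $\|f_1-f_0\|_\rho\le\varepsilon/4$.

Take $g$ and $s$ from Lemma 3.4 for $D\subset X$ and $k$, and put $\gamma=\min\{\varepsilon/4,s^2/3\}$. The open set $\{f:\|f-f_1\|_\rho<\gamma\}$ lies in $\mathscr V$. We show that each $f\in\mathscr G(g)$ in this set belongs to $\mathscr A_k$.

Let $w\in E^*$ with $\|w\|\le k$. Extending $w$ with the same norm, we may apply (2) to both $f$ and $f_1$. By (5), there is $p\in D$ with $(h-w)(p)<v(h-w)+\gamma$. By (2), $h-w\ge h(\theta)+1$ on the sphere of radius $\rho$ in $E$, and hence outside it. So $\|p\|<\rho$. The infimum of $f|_E-w$ may also be computed on $E\cap\rho U$. It follows that
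$$(f|_E-w)(p)\le v(f|_E-w)+3\gamma\le v(f|_E-w)+s^2.$$
The Brøndsted–Rockafellar theorem gives $x\in E$ and $z\in E^*$ such that $\|x-p\|\le s$, $\|z-w\|\le s$, and $x$ minimizes $f|_E-z$. For any bounded minimizing sequence $\langle x_j\rangle$ of this function,
$$0\le\Delta_f(x,x_j)\le\tfrac12\big[(f|_E-z)(x_j)-(f|_E-z)(x)\big]\to0.$$
Thus $\Delta_g(x,x_j)\to0$. Lemma 3.4, applied to $f|_E-z$ extended by $+\infty$ off $E$, gives $z\in W_k(f|_E)$. Since $s<1/k$, we have $f\in\mathscr A_k$. This proves that $\mathscr A_k$ is residual.

If $f\in\bigcap_k\mathscr A_k$, then each of the decreasing open sets $W_k(f|_E)$ is dense. By Baire's theorem, $W(f|_E)$ is a dense $G_\delta$.

Finally, let $g_0=d(\cdot,E)^2$ and suppose also that $f\in\mathscr G(g_0)$. Let $w\in W(f|_E)$, with minimizer $x$. By the Hahn–Banach theorem, $w$ has an extension $y\in X^*$ such that $x$ minimizes $f-y$ on $X$. If $f-y$ were not well-posed, convexity would give a minimizing sequence with $\|x_j-x\|$ equal to a positive constant. As above, $\Delta_f(x,x_j)\to0$, so
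$$d(x_j,E)^2=4\Delta_{g_0}(x,x_j)\to0.$$
Choose $e_j\in E$ with $\|e_j-x_j\|\to0$. Since $f$ is Lipschitz on bounded sets, $\langle e_j\rangle$ is minimizing for $f|_E-w$. Hence $e_j\to x$, a contradiction. □

When $W(f)$ is dense, $f$ is a limit of well-posed functions $f-y$. For ample spaces, Theorem 4.1 therefore contains the density assertion of [4, Theorem 4.5].

There is also a dual form. As recalled in [4, §4], conjugation is a $\tau_{aw}$-homeomorphism of $\Gamma(X)$ onto the space $\Gamma^*(X^*)$ of proper weak\* lower semicontinuous convex functions. By the Asplund–Rockafellar theorem [1], $W(f)$ is the set of points of Fréchet differentiability of $f^*$. We obtain the following strengthening of [4, Theorem 4.6], which concerns differentiability at the origin.

**Corollary 4.2.** *If $X$ is ample, most functions in $\langle\Gamma^*(X^*),\tau_{aw}\rangle$ are Fréchet differentiable on a dense $G_\delta$ subset of $X^*$.*

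We turn to necessity. Let $M(f)$ be the set of minimizers of the functions $f-y$ with $y\in W(f)$, and let $E_f$ be its closed linear span. Part (a) below adapts the obstruction found in [14].

**Lemma 4.3.** *Let $f\in\Gamma(X)$.*

(a) *The set $M(f)$ has a dense subset that is a countable union of bounded uniformly independent sets.*

(b) *If $W(f)$ is dense in a nonempty open set $V$, then $f^*=(f+I(\cdot,E_f))^*$ on $V$.*

*Proof.* (a) For each $n$, let $S_n$ be a maximal $1/n$-separated subset of $M(f)$. The union of the $S_n$ is dense in $M(f)$. Fix $n$. For each $p\in S_n$, well-posedness gives $y_p\in X^*$ and $t_p>0$ such that
$$f(q)\ge f(p)+\langle q-p,y_p\rangle+t_p\qquad(q\in S_n\setminus\{p\}).$$
For integers $m\ge1$ and $l$, consider the points $p\in S_n$ satisfying
$$\|p\|\le m,\qquad\|y_p\|\le m,\qquad t_p\ge2/m,\qquad l/m\le f(p)<(l+1)/m.$$
These countably many sets cover $S_n$. Distinct points $p,q$ of one such set satisfy $\langle p-q,y_p\rangle\ge1/m$, so the set is $m^{-2}$-independent.

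(b) The convex set $\operatorname{dom}f^*$ contains the nonempty open set $W_1(f)$, and its closure contains $V$. Hence it contains $V$. Both functions in (b) are therefore finite on $V$. Being convex and lower semicontinuous, they are continuous there. They agree on $W(f)$ by the definition of $E_f$, and hence on $V$. □

**Theorem 4.4.** *Suppose that $\kappa=\operatorname{dens}X$ has uncountable cofinality. The following are equivalent:*

(a) *$X$ contains a set of cardinality $\kappa$, no point of which lies in the closed convex hull of the others;*

(b) *$X$ is ample;*

(c) *$W(f)$ is a dense $G_\delta$ in $X^*$ for most $f\in\Gamma(X)$;*

(d) *$W(f)$ is dense for some $f\in\Gamma(X)$ whose domain spans a dense subspace of $X$.*

*Proof.* Assume (a). Classify the points according to an integer $m$ such that their norm is at most $m$ and their distance from the convex hull of the others is at least $1/m$. One class has cardinality $\kappa$, which gives (b). Clearly (b) implies (a). Theorem 4.1 gives (b)⇒(c), and Lemma 3.1 gives (c)⇒(d).

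Assume (d). By Lemma 4.3(b) and biconjugation, $f=f+I(\cdot,E_f)$. Thus $E_f=X$, and every dense subset of $M(f)$ has cardinality at least $\kappa$. One of the countably many sets in Lemma 4.3(a) must then have at least $\kappa$ points. This gives (b). □

At regular densities, the only alternative to (c) is its extreme opposite. For families of length $\aleph_1$, the relation between decreasing chains and independent sets that appears below is due to Granero, Jiménez, Montesinos, Moreno and Plichko [12].

**Theorem 4.5.** *Suppose that $\kappa=\operatorname{dens}X$ is regular and uncountable. Then $X$ is ample if and only if it contains a strictly decreasing family of closed convex sets indexed by $\kappa$. If $X$ is not ample, then $W(f)$ is nowhere dense in $X^*$ for most $f\in\Gamma(X)$.*

*Proof.* A uniformly independent family $\{u_i:i<\kappa\}$ gives the strictly decreasing sets $\overline{\operatorname{conv}}\{u_j:j\ge i\}$. Conversely, given a decreasing family, apply Theorem 3.5(b) with $C=U$ and $\varepsilon=1/2$. By Riesz's lemma, the resulting set $P$ spans a dense subspace. One of its countably many independent pieces thus has at least $\kappa$ points, and $X$ is ample.

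Now suppose that $X$ is not ample. By Lemma 4.3(a), $\operatorname{dens}E_f<\kappa$ for every $f$. Call a set *small* if it lies in $F+\frac12U$ for a closed subspace $F$ of density less than $\kappa$. By regularity, a union of fewer than $\kappa$ small sets is small. By Riesz's lemma, $U$ is not small. A *slice* of a set $K$ means a nonempty set $\{u\in K:\langle u,y\rangle>b\}$, where $y\in X^*$ may be zero.

Starting with $U$, delete a small slice whenever there is one, and take intersections at limit stages. At every stage before $\kappa$, the deleted part is small, so the remaining closed convex set is nonempty. By the first paragraph, the process stops before $\kappa$. We obtain a nonempty closed convex set $K\subset U$ with no small slice.

Fix $k$ and a nonempty open set $\mathscr V\subset\Lambda(X)$, and take $f_0,\rho,\varepsilon$ from Lemma 3.2. For sufficiently small $t>0$, the function
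$$f_1(x)=\inf_{u\in K}f_0(x-tu)$$
belongs to $\Lambda(X)$ and satisfies $\|f_1-f_0\|_\rho\le\varepsilon/2$. Put $\gamma=\min\{\varepsilon/2,t/(6k)\}$. Let $f\in\Lambda(X)$ satisfy $\|f-f_1\|_\rho<\gamma$, and let $\|y\|\le k$. Note that
$$v(f_1-y)=v(f_0-y)-t\sup_Ky.$$

Choose $x_0$ with $(f_0-y)(x_0)<v(f_0-y)+\gamma/2$. Since $K$ has no small slice, there is $u\in K$ with
$$t\langle u,y\rangle>t\sup_Ky-\gamma/2,\qquad d(u,E_f+\mathbb Rx_0)\ge1/2.$$
The point $x=x_0+tu$ satisfies $d(x,E_f)\ge t/2$ and $(f_1-y)(x)<v(f_1-y)+\gamma$. By (2), $\|x\|<\rho$ and $(f-y)(x)<v(f-y)+3\gamma$. Choose $z\in U^*$ vanishing on $E_f$ with $\langle x,z\rangle\ge t/2$. Then
$$f^*(y+z/k)\ge\frac t{2k}-(f-y)(x)>f^*(y)+\frac t{2k}-3\gamma\ge f^*(y).$$
On the other hand, $(f+I(\cdot,E_f))^*$ takes the same value at $y$ and at $y+z/k$. By Lemma 4.3(b), $W(f)$ is not dense in the open ball of radius $2/k$ about $y$.

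Thus, for $f$ in a dense open subset of $\Lambda(X)$, the set $W(f)$ is dense in no ball of radius $2/k$ centered in $kU^*$. Intersecting these open sets over $k$ completes the proof. □

**Examples.** A space with a bounded biorthogonal system of cardinality $\operatorname{dens}X$ is ample, by (1).

In $\ell_\infty$, the characteristic functions of a family of $2^{\aleph_0}$ almost disjoint infinite sets form a $1$-independent set. Hence every space of density $2^{\aleph_0}$ containing an isomorphic copy of $\ell_\infty$ is ample. This includes $\ell_\infty$, $L_\infty[0,1]$, $\ell_\infty/c_0$ and the space of bounded operators on $\ell_2$. These spaces fail the Radon–Nikodým property and have no equivalent LUR norm [7, Theorem II.7.10]. They also have no equivalent norm with Mazur's intersection property, since that property forces $\operatorname{dens}X^*=\operatorname{dens}X$ (see [14]).

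In general, the answer depends on the axioms of set theory. Bačák and Hájek [2] found the same phenomenon for Mazur's intersection property, using the same two set-theoretic results as in (a) and (b) below.

**Corollary 4.6.** (a) *Under Martin's Maximum, if $\operatorname{dens}X\le\aleph_1$, then $W(f)$ is a dense $G_\delta$ for most $f\in\Gamma(X)$.*

(b) *Under the continuum hypothesis, there is a Banach space of density $\aleph_1$ on which $W(f)$ is nowhere dense for most $f$.*

(c) *Under the generalized continuum hypothesis, on every Banach space either $W(f)$ is a dense $G_\delta$ for most $f$, or $W(f)$ is nowhere dense for most $f$.*

*Proof.* (a) Todorcevic [24] proved that, under Martin's Maximum, every Banach space of density $\aleph_1$ has an uncountable biorthogonal system. Apply Theorem 4.4, or Theorem 4.1 if $X$ is separable.

(b) Under the continuum hypothesis, Kunen constructed a Banach space of density $\aleph_1$ in which every uncountable set has a point in the closed convex hull of the others (see [18, 14]). Apply Theorem 4.5.

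(c) By Theorems 4.1 and 4.5, it suffices to show that $X$ is ample when $\kappa=\operatorname{dens}X$ is singular. We use Mazur's construction of basic sequences. By hypothesis, $2^\mu<\kappa$ for every $\mu<\kappa$, so fewer than $\kappa$ functionals cannot separate the points of $X$.

Suppose that $u_\beta\in U$ and $u_\beta^*\in U^*$ have been chosen for $\beta<\alpha$, where $\alpha<\kappa$. The closed span $F$ of the $u_\beta$ is $1$-normed by at most $|\alpha|+\aleph_0$ members of $U^*$. Choose a unit vector $u_\alpha$ annihilated by these functionals and by all the $u_\beta^*$. For $e\in F$ we have $\|e\|\le\|u_\alpha-e\|$, so $d(u_\alpha,F)\ge1/2$. Choose $u_\alpha^*\in U^*$ vanishing on $F$ with $\langle u_\alpha,u_\alpha^*\rangle\ge1/2$. The resulting set $\{u_\alpha:\alpha<\kappa\}$ is $\frac12$-independent. □

## 5. Applications to convex sets and differentiability

For $A\in\mathscr C(X)$, the members of $W(I(\cdot,A))$ are the *strongly exposing functionals* of $A$. Indicator functions form a meager subset of $\Gamma(X)$, so Theorem 4.1 does not apply to them directly. Its proof does carry over.

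Let $\mathscr K$ denote either the family of closed bounded convex sets with nonempty interior, or its subfamily of sets symmetric about $\theta$. We identify the latter with the family of equivalent norms. With the Hausdorff metric, each is an open subset of a complete metric space. The first family is dense and open in $\langle\mathscr C(X),\tau_{aw}\rangle$, and the two topologies agree on it [4, proof of Theorem 5.1]. The following lemma replaces Lemma 3.3.

**Lemma 5.1.** *Let $g\in\Lambda(X)$. Most $A\in\mathscr K$ have the following property. If a nonzero $z\in X^*$ attains its supremum over $A$ at $x$, and $x_j\in A$ satisfy $\langle x_j,z\rangle\to\langle x,z\rangle$, then $\Delta_g(x,x_j)\to0$.*

*Proof.* Let $\mathscr O_m$ be the set of $A\in\mathscr K$ for which there is $\gamma>0$ such that
$$x,x'\in A+\gamma U,\quad\Delta_g(x,x')\ge1/m\quad\Longrightarrow\quad\tfrac12(x+x')+\gamma U\subset A.$$
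Every member of $\bigcap_m\mathscr O_m$ has the stated property. By cancellation, if $\gamma$ works for $A$, then $\gamma/2$ works for every set at Hausdorff distance less than $\gamma/2$ from $A$. So $\mathscr O_m$ is open.

For density, take $A\in\mathscr K$ and $a\in\operatorname{int}A$, with $a=\theta$ in the symmetric case. Let $q$ be the Minkowski functional of $A-a$. The function $G(x)=g(x)+g(-x)-2g(\theta)$ is convex, even and nonnegative; let $b$ bound it on $A$. For $t>0$ with $tb<1$, put
$$F(x)=q(x-a)+tG(x),\qquad A_t=\operatorname{lev}(F;1).$$
Then $a+(1-tb)(A-a)\subset A_t\subset A$. Thus $A_t\in\mathscr K$, and $A_t\to A$ as $t\to0$.

Let $L>0$ be a Lipschitz constant of $F$ on $A+2U$, and put $\gamma=\min\{1,t/(2mL)\}$. Suppose that $x,x'\in A_t+\gamma U$ and $\Delta_g(x,x')\ge1/m$. Since $\Delta_F\ge t\Delta_g$, we have $F\le1+2L\gamma-t/m\le1$ on $\frac12(x+x')+\gamma U$. Hence $A_t\in\mathscr O_m$. □

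**Theorem 5.2.** *Let $X$ be ample. For most $A\in\langle\mathscr C(X),\tau_{aw}\rangle$, and for the unit balls of most equivalent norms, the strongly exposing functionals form a dense $G_\delta$ subset of $X^*$. If $\operatorname{dens}X$ has uncountable cofinality, each of these two conclusions is equivalent to ampleness.*

*Proof.* The converse assertion follows from Theorem 4.4, applied to the indicator function of a set with nonempty interior.

For the direct assertion, assume $X\ne\{\theta\}$. Fix a positive integer $k$ and a nonempty open set $\mathscr V\subset\mathscr K$. By Theorem 3.5 and cancellation, $\mathscr V$ contains a set $A_1=\overline{\operatorname{conv}}P$ with $P$ uniformly $\sigma$-independent. In the symmetric case, we replace $P$ by $P\cup(-P)$ to achieve this. Take $g$ and $s$ from Lemma 3.4 for $P$ and $k$, and put $\gamma=s^2/(12k)$.

Let $A\in\mathscr V$ have the property in Lemma 5.1 and lie at Hausdorff distance less than $\gamma$ from $A_1$. Given $y$ with $1/k<\|y\|\le k$, choose $p\in P$ with $\langle p,y\rangle>\sup_{A_1}y-\gamma$, and $a\in A$ with $\|a-p\|<\gamma$. Then
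$$\langle a,y\rangle\ge\sup_Ay-(2k+1)\gamma\ge\sup_Ay-(s/2)^2.$$
The Brøndsted–Rockafellar theorem gives $z$ with $\|z-y\|\le s/2$ that attains its supremum over $A$ at a point of $p+sU$. Since $z\ne0$, Lemmas 5.1 and 3.4 show that $z\in W_k(I(\cdot,A))$.

Thus, for most $A\in\mathscr K$ and all $k$, every $y$ with $1/k<\|y\|\le k$ lies within $1/k$ of $W_k(I(\cdot,A))$. For such $A$, all these open sets are dense, and Baire's theorem applies. □

In an ample space, most closed convex sets are consequently the closed convex hulls of their strongly exposed points, and for most equivalent norms the norm-attaining functionals are residual.

We finish by exchanging the roles of $X$ and $X^*$. The displacements now take place in $X^*$, where the Hahn–Banach theorem supplies enough directions, so ampleness is no longer needed. The transfinite choice of annihilating functionals is modeled on Partington's renorming theorem [19]. The sublinear case removes the weak\* Mazur intersection property from the theorem on almost Asplund spaces in [10].

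**Theorem 5.3.** *Let $X$ be any Banach space. Most $f\in\langle\Gamma(X),\tau_{aw}\rangle$ are Fréchet differentiable on a dense $G_\delta$ subset of $X$. The same holds for most continuous sublinear functions, under uniform convergence on $U$.*

*Proof.* Let $\mathscr H$ be either $\Lambda(X)$ or the space of continuous sublinear functions. In finite dimensions, every member of $\mathscr H$ has the stated property. So assume that $X$ is infinite dimensional, and let $\kappa=\operatorname{dens}X$.

For $f\in\mathscr H$, let $G_k(f)$ be the set of $x$ such that, for some $s>0$,
$$\sup_{u\in U}\big(f(x+su)+f(x-su)-2f(x)\big)<s/k.$$
These sets are open and decreasing, and their intersection is the set of points of Fréchet differentiability [20, Chapter 1]. It suffices to prove that, for each $k$, the inclusion $kU\subset G_k(f)+\frac1kU$ holds on a dense open subset of $\mathscr H$.

Fix $f_0\in\mathscr H$, $\rho\ge k$ and $\eta\in(0,1)$. Let $L$ be a Lipschitz constant of $f_0$ on $(\rho+2)U$, and let $\{c_\alpha:\alpha<\kappa\}$ be dense in $\rho U$. Fewer than $\kappa$ vectors cannot span a dense subspace. We may therefore choose recursively a norm-one functional $w_\alpha$ vanishing at $c_\alpha$ and at all $x_\beta$ with $\beta<\alpha$, and then a point $x_\alpha\in c_\alpha+\eta U$ with $\langle x_\alpha,w_\alpha\rangle\ge\eta/2$.

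Let $\ell_\alpha$ be a continuous affine minorant of $f_0$ that equals $f_0$ at $x_\alpha$. It is $L$-Lipschitz, and it is linear if $f_0$ is sublinear. Define $J\subset\kappa$ recursively by
$$\alpha\in J\iff\ell_\beta(x_\alpha)\le f_0(x_\alpha)-\eta\ \text{ for all }\beta\in J\text{ with }\beta<\alpha.$$
Put $t=\eta/(\rho+1)$, $a_\alpha=\ell_\alpha+tw_\alpha$ and $f_1=\sup_{\alpha\in J}a_\alpha$. Then $f_1\le f_0+\eta$ on $\rho U$, so $f_1$ is an $(L+1)$-Lipschitz member of $\mathscr H$. By the definition of $J$, we have $f_1(x_\alpha)\ge f_0(x_\alpha)-2\eta$ for every $\alpha<\kappa$. Hence
$$\|f_1-f_0\|_\rho\le(2L+3)\eta.\tag{6}$$

Let $r=t\eta/2$. For distinct $\alpha,\beta\in J$,
$$a_\beta(x_\alpha)\le f_0(x_\alpha)\le a_\alpha(x_\alpha)-r.$$
The first inequality follows from the definition of $J$ when $\beta<\alpha$, and from $\langle x_\alpha,w_\beta\rangle=0$ when $\beta>\alpha$.

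Put $\lambda=1/(k(2\rho+1))$ and $s=\lambda r/(4(L+1))$. Given $x\in kU$, choose $\alpha\in J$ with $a_\alpha(x)\ge f_1(x)-\lambda r/2$, and let $x'=(1-\lambda)x+\lambda x_\alpha$. Then $\|x'-x\|\le1/k$, and $a_\alpha(x')-a_\beta(x')\ge\lambda r/2$ for every other $\beta\in J$. So $f_1$ coincides with the affine function $a_\alpha$ on $x'+sU$. It follows that $x'\in G_k(f)$ whenever $\|f-f_1\|_{\rho+2}<s/(4k)$.

Since $s$ does not depend on $x$, the required inclusion holds on a neighborhood of $f_1$. By (6), such functions $f_1$ are dense in $\mathscr H$. □

## References

1. E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. **139** (1969), 443–467.
2. M. Bačák and P. Hájek, *Mazur intersection property for Asplund spaces*, J. Funct. Anal. **255** (2008), 2090–2094.
3. G. Beer, *Topologies on closed and closed convex sets*, Kluwer, Dordrecht, 1993.
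4. G. Beer and R. Lucchetti, *Convex optimization and the epi-distance topology*, Trans. Amer. Math. Soc. **327** (1991), 795–813.
5. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
6. L. Cheng, W. He, C. Liu and Z. Yu, *On strengthened versions of Klee's convex body problem in Banach spaces*, arXiv:2606.07370.
7. R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.
8. M. Fabian, L. Zajíček and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. **258** (1982), 349–351.
9. P. G. Georgiev, *Mazur's intersection property and a Krein–Milman type theorem for almost all closed, convex and bounded subsets of a Banach space*, Proc. Amer. Math. Soc. **104** (1988), 157–164.
10. P. G. Georgiev, A. S. Granero, M. Jiménez Sevilla and J. P. Moreno, *Mazur intersection properties and differentiability of convex functions in Banach spaces*, J. London Math. Soc. (2) **61** (2000), 531–542.
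11. B. V. Godun and S. L. Troyanski, *Renorming Banach spaces with fundamental biorthogonal system*, Contemp. Math. **144** (1993), 119–126.
12. A. S. Granero, M. Jiménez, A. Montesinos, J. P. Moreno and A. Plichko, *On the Kunen–Shelah properties in Banach spaces*, Studia Math. **157** (2003), 97–120.
13. A. Ioffe and R. E. Lucchetti, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal. **2005**, no. 4, 343–360.
14. M. Jiménez Sevilla and J. P. Moreno, *Renorming Banach spaces with the Mazur intersection property*, J. Funct. Anal. **144** (1997), 486–504.
15. M. Jung, M. Martín and A. Rueda Zoca, *Residuality in the set of norm attaining operators between Banach spaces*, arXiv:2203.04023.
16. P. S. Kenderov and J. R. Giles, *On the structure of Banach spaces with Mazur's intersection property*, Math. Ann. **291** (1991), 463–473.
17. A. Moltó, J. Orihuela and S. Troyanski, *Locally uniformly rotund renorming and fragmentability*, Proc. London Math. Soc. (3) **75** (1997), 619–640.
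18. S. Negrepontis, *Banach spaces and topology*, Handbook of Set-Theoretic Topology, North-Holland, Amsterdam, 1984, 1045–1142.
19. J. R. Partington, *Norm attaining operators*, Israel J. Math. **43** (1982), 273–276.
20. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd ed., Lecture Notes in Math., vol. 1364, Springer, Berlin, 1993.
21. C. Planiden and X. Wang, *Strongly convex functions, Moreau envelopes and the generic nature of convex functions with strong minimizers*, SIAM J. Optim. **26** (2016), 1341–1364.
22. W. Schachermayer, *Norm attaining operators and renormings of Banach spaces*, Israel J. Math. **44** (1983), 201–212.
23. C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. **236** (1978), 171–176.
24. S. Todorcevic, *Biorthogonal systems and quotient spaces via Baire category methods*, Math. Ann. **335** (2006), 687–715.
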